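\documentclass[runningheads]{llncs}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\renewenvironment{proof}[1]{\par\medskip\noindent{\em Proof#1.\ \ }\ignorespaces}{\nobreak\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\Q}{\mathcal Q}
\newcommand{\D}{\mathcal D}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}

\begin{document}
\title{Persistent Failure and Generic Validity of H\"older Regularity in Bang-Bang Affine Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Persistent Failure and Generic Validity of H\"older Regularity}
\institute{}
\maketitle

\begin{abstract}
We ask whether H\"older Strong Metric sub-Regularity (HSMs-R) of the optimality system of a smooth affine control problem with box constraints can be achieved, for all initial states at once, by a small change of the data. First, we show that in general it cannot. In sufficiently high state dimension there is an open set of problems, each having an initial state whose unique optimal control is constant and not H\"older stable, although the switching function has just one zero, of order three. With two controls, a common simple zero suffices. In each of these problems, every sufficiently flat growth rate of the objective is attained exactly at some initial state. Second, we show that this threshold is sharp. In every dimension $n$, after almost every perturbation of the cost, HSMs-R holds for all initial states at every locally optimal control whose switching zeros have order at most two and are not shared by two components. The exponent depends only on $n$, and no second order condition is assumed.
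\end{abstract}

\section{Introduction}

We study the affine optimal control problem
\begin{equation}\label{EJ}
\min_{u\in\U}\Big\{J(u):=l(x(1))+\int_0^1\big[w(t,x(t))+\langle s(t,x(t)),u(t)\rangle\big]\dd t\Big\},
\end{equation}
subject to
\begin{equation}\label{Ex}
\dot x(t)=a(t,x(t))+B(t,x(t))u(t),\qquad x(0)=x_0\in\R^n,
\end{equation}
where $\U$ consists of the measurable functions $u:[0,1]\to U$. The following assumption holds throughout.

\begin{assumption}\label{A1}
$U=[0,1]^m$, and the data $\Pi=(a,B,w,s,l)$ belong to the space $\D$ of $C^\infty$ functions that are bounded together with each of their derivatives. The topology of $\D$ is given by the $C^k$-norms, $k\ge0$.
\end{assumption}

Let $H=w+\langle s,u\rangle+\langle p,a+Bu\rangle$ be the Hamiltonian. The Pontryagin principle takes the form $0\in\Phi(x,p,u)$, with the optimality map
\[
\Phi(x,p,u):=\begin{pmatrix}-\dot x+a+Bu\\ x(0)-x_0\\ \dot p+\nabla_xH\\ p(1)-\nabla l(x(1))\\ \nabla_uH+N_U(u)\end{pmatrix},
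\]
where $N_U$ is the normal cone. HSMs-R of $\Phi$ means that solutions of a perturbed inclusion $z\in\Phi(y)$ near a reference solution lie within $O(\|z\|^\theta)$ of it, for some $\theta>0$.

Stability of bang-bang solutions is usually derived under the condition that the zeros of the switching function have finite order \cite{Fel,QV}. For nonlinear problems a coercivity inequality is added \cite{OV,DV}. In \cite{DV}, zeros of order $\nu$ and such an inequality give HSMs-R with exponent $1/\nu^2$, in a metric $d^*$ adapted to bang-bang controls. This metric is used in the analysis of Model Predictive Control \cite{ADV}.

In feedback control the initial state is not ours to choose, and as it varies one must expect multiple zeros and loss of coercivity. It is therefore natural to ask: \emph{for typical data, does finite order of the zeros alone imply HSMs-R at the optimal solutions, for all initial states?} In smooth finite-dimensional optimization the answer to the analogous question is yes. By Tougeron's theorem \cite{Tou}, germs that are not finitely determined have infinite codimension, so every critical point in a generic finite-parameter family satisfies a H\"older error bound. For affine problems, it is shown in \cite{DW} that a single problem generically has a bang-bang strict minimizer, which is stable in a qualitative sense. Generic properties of the whole synthesis are studied in \cite{BMN}, for costs that are strictly convex in the control.

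We answer the question by two theorems.

(i) The answer is no if zeros of order three are admitted, or if two components may have a common simple zero. The failure occurs on an open set of data, in large state dimension. Thus no genericity assumption excludes it, and the analogue of Tougeron's theorem is false. Persistent singularities of optimal syntheses are known from the Fuller phenomenon and its chaotic versions \cite{Kup,ZLH}. There the optimal controls chatter. Here the optimal control is constant, and the instability comes from small divisors.

(ii) The answer is yes, in every dimension, for zeros of order at most two that are not shared by two components. For almost all data the coercivity assumption can then be dropped, and one exponent serves all initial states.

\section{The main results}

For $u\in\U$ let $\sigma[u]:=B(\cdot,x)^\top p+s(\cdot,x)$, where $x,p$ are the state and the adjoint function of $u$. We write $|u|=\sum_i|u_i|$ for controls. It is standard that $J$ is weakly continuous on $\U$, that $\sigma[u]$ is its gradient, and that
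\begin{equation}\label{ELip}
\|\sigma[u]-\sigma[u']\|_\infty\le C\|u-u'\|_1 .
\end{equation}
Here and below, $C$ and $c$ in estimates denote positive constants that may change from line to line.

Let $\hat y=(\hat x,\hat p,\hat u)$ solve $0\in\Phi(\hat y)$, and let $\hat\sigma:=\sigma[\hat u]$ be its switching function. A zero $t_0$ of a component $\hat\sigma_i$ has \emph{order at most $\nu$} if $|\hat\sigma_i(t)|\ge c|t-t_0|^\nu$ for all $t\in[0,1]$ near $t_0$. Its \emph{order} is the least such $\nu$. Let $Z$ be the set of zeros of all components. Following \cite{DV}, put
\[
d^*(u,\hat u):=\inf\{\e>0:\ u=\hat u\text{ a.e. outside }Z+[-\e,\e]\},
\]
with the value $1$ if there is no such $\e$, and
\[
d(y,\hat y):=\|x-\hat x\|_{1,1}+\|p-\hat p\|_{1,1}+d^*(u,\hat u),
\]
where $\|\cdot\|_{1,1}$ is the $W^{1,1}$-norm. Perturbations $z$ are measured in the norm of $L^1\times\R^n\times L^1\times\R^n\times L^\infty$.

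\begin{definition}
The map $\Phi$ is HSMs-R at $\hat y$ with exponent $\theta>0$ if there are $\e_0,\kappa>0$ such that $d(y,\hat y)\le\kappa\|z\|^\theta$ whenever $z\in\Phi(y)$, $\|u-\hat u\|_1\le\e_0$ and $\|z\|\le\e_0$.
\end{definition}

\begin{theorem}\label{T1}
Let $m,\nu$ be integers with either $m\ge1$, $\nu\ge3$, or $m\ge2$, $\nu=1$. There are integers $D,n_0$ such that for each $n\ge n_0$ some non-empty open set $\mathcal O\subset\D$ has the following property. For every $\Pi\in\mathcal O$ and every continuous $\omega:(0,\infty)\to(0,\infty)$ with $\omega(r)=o(r^D)$ as $r\to0$, there is an initial state $x_0$ for which:
\begin{enumerate}
\item[(a)] $\hat u=0$ is the unique optimal control, and $Z=\{0\}$. If $\nu\ge3$, only $\hat\sigma_1$ vanishes, with order $\nu$. If $\nu=1$, only $\hat\sigma_1$ and $\hat\sigma_2$ vanish, both with order one.
\item[(b)] The objective grows exactly at the rate $\omega$:
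\[
\liminf_{u\in\U,\ 0<\|u\|_1\to0}\frac{J(u)-J(\hat u)}{\omega(\|u\|_1)}=1 .
\]
\item[(c)] There are numbers $r_j\downarrow0$ and initial states $x^j$ with $|x^j-x_0|\le C\omega(r_j)/r_j$ such that every optimal control $u$ for $x^j$ satisfies $\|u-\hat u\|_1\ge r_j/8$.
\end{enumerate}
In particular, for $\omega(r)=e^{-1/r}$ the map $\Phi$ is not HSMs-R at $\hat y$ with any exponent.
\end{theorem}

The number $n_0$ given by the proof is very large, and we do not know its least value. The zero lies at the initial time, as in the example of \cite{DV}.

The second theorem concerns the remaining zeros of finite order.

\begin{assumption}\label{A2}
Every zero of a component of $\hat\sigma$ has order at most two, and no two components vanish at the same time.
\end{assumption}

\begin{theorem}\label{T2}
Let $n,m\ge1$, $\Pi\in\D$ and $\eta>0$. Replace $s$ by $s+\rho$, where $\rho(t)=\sum_{k\ge0}\rho^kt^k/k!$ and the $\rho^k$ are independent and uniformly distributed in $[-\eta,\eta]^m$. With probability one, the following holds for every $x_0\in\R^n$ and every $L^1$-locally optimal control $\hat u$ that satisfies Assumption~\ref{A2}. There is $c>0$ such that
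\begin{equation}\label{Egrowth}
J(u)-J(\hat u)\ge c\|u-\hat u\|_1^{2n+4}\quad\text{for all }u\in\U\text{ close to }\hat u\text{ in }L^1,
\end{equation}
and $\Phi$ is HSMs-R at $\hat y$ with exponent $1/(16n+32)$.
\end{theorem}

Thus the conclusion is prevalent in the sense of \cite{HSY}, and in particular it holds for a dense set of data. The exponents are not claimed to be optimal, but their dependence on $n$ has the right order (Section~\ref{SEx}). The two theorems combine as follows.

\begin{corollary}
Fix integers $m,\nu\ge1$. Call $\Pi$ regular if, for every initial state, $\Phi$ is HSMs-R at each optimal solution whose switching zeros have order at most $\nu$. Regular data are dense in $\D$ for every $n$ if and only if $m=1$ and $\nu\le2$.
\end{corollary}

Both proofs use the following change of variables. For a measurable $f:[0,1]\to[0,1]$ with \emph{mass} $r=\int f$, the \emph{quantile function} is
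\[
\tau(\lambda):=\min\Big\{t:\int_0^tf=\lambda\Big\},\qquad 0<\lambda\le r .
\]
The measure $f\dd t$ is the image of $\dd\lambda$ under $\tau$, and $\tau(\lambda)-\lambda$ is non-negative and non-decreasing. Conversely, every $\tau:(0,r]\to[0,1]$ with the last two properties is a.e. equal to a quantile function.

\section{Proof of Theorem \ref{T1}}

We construct a polynomial functional of the control, depending on a parameter $\alpha\in\R^2$, which takes negative values only if $\alpha$ is very close to a rational point. Any nearby problem reproduces this functional up to a high order error, if its initial state is adjusted. We then choose $\alpha$ so that infinitely many of the resulting resonances are only just avoided.

Put $A:=(2,3)\times(4,5)$ and $\delta_q(\alpha):=\mathrm{dist}(\alpha,q^{-1}\ZZ^2)$. The first lemma is in the spirit of the construction of points with an exact order of approximation \cite{Jar,Bug}. It requires nothing but continuity, which is what makes the result persistent.

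\begin{lemma}\label{L1}
Let $Q\ge3$, and let $d_q:A\to\R$, $q\ge Q$, be continuous functions such that
\begin{enumerate}
\item[(i)] $d_q(\alpha)>0$ whenever $\delta_q(\alpha)>q^{-9}$;
\item[(ii)] $d_q<0$ on $A\cap q^{-1}\ZZ^2$ for all large $q$.
\end{enumerate}
For any positive numbers $\e_q$ there is $\alpha\in A$ such that $d_q(\alpha)>0$ for all $q\ge Q$, and $d_q(\alpha)<\e_q$ for infinitely many $q$.
\end{lemma}

\begin{proof}{}
Call $\alpha\in A$ \emph{good} if $\inf_{k\ge Q}k^6\delta_k(\alpha)>0$ and $d_k(\alpha)>0$ for all $k\ge Q$. The discs of radius $k^{-6}$ centred in $k^{-1}\ZZ^2$, $k\ge Q$, cover an area at most $\pi\sum_{k\ge3}k^{-10}<1$ of $A$. Hence good points exist. We claim that every neighbourhood of a good point $\alpha^0$ contains, for arbitrarily large $k$, a good point at which $d_k<\e_k$.

Let $\delta_k(\alpha^0)\ge c_0k^{-6}$ for all $k\ge Q$. Take a large prime $q$ and $\beta\in A\cap q^{-1}\ZZ^2$ with $|\beta-\alpha^0|\le1/q$. Then $\beta\in k^{-1}\ZZ^2$ exactly when $q$ divides $k$. Every $\beta'\ne\beta$ in $k^{-1}\ZZ^2$ satisfies $|\beta'-\beta|\ge1/(qk)$.

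For $k\ge q$, the disc of radius $k^{-6}$ about such a point $\beta'$ is seen from $\beta$ under an angle at most $\pi qk^{-5}$. At most $25k^2$ of these centres lie within distance $2$ of $\beta$. Since $25\pi q\sum_{k\ge q}k^{-3}<2\pi$, there is a unit vector $e$ such that the segment
\[
\beta_\lambda:=\beta+\lambda e,\qquad 0\le\lambda\le2q^{-9},
\]
misses all these discs. For $Q\le k<q$ we have
\[
\delta_k(\beta_\lambda)\ge\max\{1/(2qk),\ c_0k^{-6}-2/q\}.
\]
The first term exceeds $k^{-9}$ if $k\ge q^{1/7}$. The second exceeds $k^{-9}$ if $k_0<k<q^{1/7}$, where $k_0$ depends only on $c_0$. For $k\le k_0$, continuity gives $d_k(\beta_\lambda)>0$ when $q$ is large.

Thus $d_k>0$ on the whole segment unless $q$ divides $k$. If $q$ divides $k$, then $\delta_k(\beta_\lambda)\ge\min\{\lambda,k^{-6}\}$, so $d_k(\beta_\lambda)>0$ for $\lambda>k^{-9}$. Also, $\inf_kk^6\delta_k(\beta_\lambda)>0$ for each $\lambda>0$.

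Let $\lambda^*$ be the supremum of those $\lambda$ for which some $d_k(\beta_\lambda)\le0$. By (ii), $0<\lambda^*\le q^{-9}$. Only finitely many $k$ matter for $\lambda\ge\lambda^*/2$, so $d_k(\beta_{\lambda^*})\le0$ for some $k\ge q$. For $\lambda$ slightly larger than $\lambda^*$, the point $\beta_\lambda$ is good and $d_k(\beta_\lambda)<\e_k$. This proves the claim.

Using the claim repeatedly, choose nested closed discs in $A$ with good centres, and integers $k_j\uparrow\infty$, such that on the $j$-th disc $d_{k_j}<\e_{k_j}$ and $d_Q,\dots,d_{Q+j}>0$. Any common point of the discs is as required.
\end{proof}

We now define the functional. For $u\in\U$, let $r$ and $\tau$ be the mass and the quantile function of $u_1$, and let $Y(\lambda):=\tau(\lambda)-\lambda\in[0,1]$. If $\nu\ge3$, put
\[
G(u):=\int_0^rY^\nu\dd\lambda+\sum_{i\ge2}\|u_i\|_1 .
\]
If $\nu=1$, put
\[
G(u):=\int_0^rY^3\dd\lambda+\int_0^1\Big(t-\int_0^tu_2\Big)(u_1+u_2)\dd t+(\|u_2\|_1-2r)^2+\sum_{i\ge3}\|u_i\|_1 .
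\]
All terms are non-negative. For every $D\ge\max\{153,\nu\}$ there is $C_D$ such that
\begin{equation}\label{EG}
\int_0^1t^D|u(t)|\dd t+\|u\|_1^D\le C_D\big(G(u)+r^{153}\big).
\end{equation}
For $u_1$ this follows from $\tau\le Y+r$. For $u_2$ in the case $\nu=1$, use $t\le(t-\int_0^tu_2)+\|u_2\|_1$ and $\|u_2\|_1\le\big|\|u_2\|_1-2r\big|+2r$. For the other components it is immediate.

Let $(\mathcal If)(\lambda):=\int_0^\lambda f$. For $\alpha=(\alpha_1,\alpha_2)\in A$, $\alpha_0:=1$ and $j=0,1,2$, define
\begin{gather*}
L_j:=r^4+\pi^2\alpha_j^2\mathcal I^2,\qquad W(\lambda):=Y(\lambda)-r^{50}\lambda,\qquad W_j:=\Big(\prod_{i\ne j}L_i\Big)W,\\
E:=L_0L_1L_2W-r^{65},\qquad b_j:=\int_0^rW_j\dd\lambda ,
\end{gather*}
and, for an integer $Q\ge3$,
\begin{gather*}
F_\alpha(u):=G(u)+\int_0^rE^2\dd\lambda+b_0^2+b_1^2+b_2^2-r^{153}+2Qr^{154},\\
F_\alpha^\pm(u):=F_\alpha(u)\pm\tfrac12\big(G(u)+r^{153}\big).
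\end{gather*}

\begin{lemma}\label{L2}
If $Q$ is large enough, then:
\begin{enumerate}
\item[(i)] If $\alpha\in A$, $u\ne0$ and $F^-_\alpha(u)\le0$, then $r>0$ and there is an integer $q\ge Q$ with $|1/r-q|<1/2$ and $\delta_q(\alpha)\le q^{-9}$.
\item[(ii)] For all large $q$ and all $\alpha\in A\cap q^{-1}\ZZ^2$ there is $u\in\U$ with $r=1/q$ and $F^+_\alpha(u)<0$.
\end{enumerate}
\end{lemma}

\begin{proof}{}
For $r>0$ put $\Omega_j:=\pi\alpha_j/r^2$. The function $f=\mathcal I^2W_j$ solves $r^4(f''+\Omega_j^2f)=r^{65}+E$ with $f(0)=f'(0)=0$, and $b_j=f'(r)$. Hence
\begin{equation}\label{Eb}
b_j=\frac{r^{63}}{\pi\alpha_j}\sin\frac{\pi\alpha_j}{r}+r^{-4}\int_0^r\cos\big(\Omega_j(r-\lambda)\big)E(\lambda)\dd\lambda .
\end{equation}

(i) The hypothesis reads
\[
\tfrac12G+\|E\|_2^2+\textstyle\sum_jb_j^2+2Qr^{154}\le\tfrac32r^{153}.
\]
If $r=0$, then $u=0$ by (\ref{EG}). So $0<r\le3/(4Q)$, and $\|E\|_2,|b_j|\le2r^{153/2}$. Since $153/2-7/2-63=10$, formula (\ref{Eb}) gives $|\sin(\pi\alpha_j/r)|\le Cr^{10}$ with an absolute constant $C$. Thus $1/r$, $\alpha_1/r$ and $\alpha_2/r$ are within $Cr^{10}$ of integers. If $q$ is the first of these integers, then $\delta_q(\alpha)\le Cq^{-11}$. For large $Q$ this proves (i).

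(ii) Let $r=1/q$ and
\[
W(\lambda):=r^{53}\sum_{j=0}^2\gamma_j\cos\Omega_j\lambda,\qquad \gamma_j:=\prod_{i\ne j}\frac{\alpha_j^2}{\alpha_j^2-\alpha_i^2}.
\]
The $\gamma_j$ are bounded on $A$, and their sum is $1$. By partial fractions, the Laplace transform of $W$ is $r^{53}\zeta^{-1}\prod_j\zeta^2/(\zeta^2+\Omega_j^2)$. Therefore $E=0$, and $b_j=0$ by (\ref{Eb}).

We have $W(0)=r^{53}$ and $|W'|\le Cr^{51}$. For large $q$, the function $Y=r^{50}\lambda+W$ is therefore increasing on $[0,r]$, with $0<Y\le2r^{51}$. It corresponds to a control $u_1$ supported in $[0,2r]$. Let the other components be zero, except that $u_2$ is the indicator of $[0,2r]$ if $\nu=1$. Then $G(u)\le8r^{154}$, so
\[
F_\alpha^+(u)\le(12+2Q)r^{154}-\tfrac12r^{153}<0
\]
for large $q$.
\end{proof}

\begin{proof}{ of Theorem \ref{T1}}
Fix $Q$ as in Lemma~\ref{L2}.

\emph{Step 1: the open set.} Put $u_0\equiv1$. For words $I$ in the letters $0,\dots,m$, define the iterated integrals $\xi_\emptyset=1$ and $\xi_{Ii}(t)=\int_0^t\xi_Iu_i$. Integration by parts shows that $\xi_I\xi_{I'}$ is a sum of iterated integrals whose words end with the last letter of $I$ or of $I'$. Moreover,
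\[
r=\xi_1(1),\quad \lambda=\xi_1(\tau(\lambda)),\quad Y=(\xi_0-\xi_1)\circ\tau,\quad \mathcal I(\xi_I\circ\tau)=\xi_{I1}\circ\tau .
\]
Consequently, for some $D>\max\{153,\nu\}$,
\[
F_\alpha(u)=\sum_{I\in\mathcal W}c_I(\alpha)\,\xi_I(1),
\]
where $\mathcal W$ is the set of words of length $1,\dots,D$ with a non-zero last letter, and $c(\alpha)\in\R^{\mathcal W}$ is polynomial in $\alpha$. Since $E=O(r^6)$ and $b_j=O(r^5)$, the part of $F_\alpha$ that is linear in $u$ is $\int\langle\sigma^0,u\rangle$, with
\[
\sigma^0(t)=(t^\nu,1,\dots,1)\ \text{ if }\nu\ge3,\qquad \sigma^0(t)=(t+t^3,t,1,\dots,1)\ \text{ if }\nu=1 .
\]

Consider the problem with state $x=(c,\xi)$, where $c\in\R^{\mathcal W}$ and $\xi=(\xi_I)_{1\le|I|<D}$, given by
\[
\dot c=0,\qquad \dot\xi_{Ii}=\xi_Iu_i,\qquad w=l=0,\qquad s_i=\sum_{|I|<D}c_{Ii}\xi_I .
\]
Let $n_0$ be its dimension. For $n>n_0$, add constant states starting at zero. Let $\mathcal B$ be a closed ball containing the $2$-neighbourhood of $c(A)$. We only use initial states $(c,0)$ with $c\in\mathcal B$. Cut off the data outside a compact neighbourhood $\mathcal K$ of all the corresponding trajectories, and call the result $\Pi^0\in\D$. The set $\mathcal O$ will be a small $C^{D+2}$-ball about $\Pi^0$.

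\emph{Step 2: adjusting the initial state.} For $\Pi\in\mathcal O$ let $X_0=\partial_t+\langle a,\nabla\rangle$ and $X_i=\langle B_i,\nabla\rangle$, where $B_i$ is the $i$-th column of $B$. Put $X_I=X_{i_1}\cdots X_{i_k}$ for $I=i_1\dots i_k$. Let $\Psi(t,x)$ be the cost-to-go of the zero control, so that $X_0\Psi=-w$ and $\Psi(1,\cdot)=l$. With $\varphi_i:=s_i+X_i\Psi$, differentiation of $\Psi(t,x(t))$ gives
\begin{equation}\label{Ephi}
J(u)-J(0)=\int_0^1\sum_{i=1}^mu_i(t)\varphi_i(t,x(t))\dd t .
\end{equation}
Along the trajectory of the zero control, $\varphi_i=\sigma_i[0]$. Repeated integration yields the Chen--Fliess expansion \cite{Fli}
\[
\Big|\varphi_i(t,x(t))-\sum_{|I|<D}(X_I\varphi_i)(0,x_0)\,\xi_I(t)\Big|\le\frac{((m+1)t)^D}{D!}\max_{|I|=D}\ \max_{[0,1]\times\mathcal K}|X_I\varphi_i| .
\]

For $\Pi^0$ we have $\varphi_i=s_i$. Hence the right-hand side vanishes, and $(X_I\varphi_i)(0,(c,0))=c_{Ii}$. Fix $\eta:=\min\{1/2,1/(2C_D)\}$. If $\mathcal O$ is small, the right-hand side is at most $\eta t^D$, and the map $c\mapsto\big((X_I\varphi_i)(0,(c,0))\big)_{Ii\in\mathcal W}$ is $C^1$-close to the identity on $\mathcal B$. By the contraction principle, it takes the value $c(\alpha)$ at a point $\tilde c(\alpha)$ that is continuous in $\alpha$ and within distance $1$ of $c(\alpha)$.

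Let $J_\alpha$ be the objective for the initial state $(\tilde c(\alpha),0)$. Then
\begin{equation}\label{Eappr}
|J_\alpha(u)-J_\alpha(0)-F_\alpha(u)|\le\eta\int_0^1t^D|u|\dd t,\qquad |\sigma_i[0](t)-\sigma_i^0(t)|\le\eta t^D .
\end{equation}
The second inequality gives the assertions on the zeros in (a).

\emph{Step 3: choice of $\alpha$.} We may replace $\omega$ by $\min\{\omega(r),\eta r^D\}$, since this does not change it near zero. By (\ref{EG}) and (\ref{Eappr}),
\[
F_\alpha^-(u)\le\Delta_\alpha(u):=J_\alpha(u)-J_\alpha(0)-\omega(\|u\|_1)\le F_\alpha^+(u)\qquad(u\ne0).
\]
For $q\ge Q$ define
\[
d_q(\alpha):=\min\{\Delta_\alpha(u):\ u\in\U,\ |1/r-q|\le1/2\}.
\]
The minimum exists by weak compactness, and it is continuous in $\alpha$. By Lemma~\ref{L2}, the functions $d_q$ satisfy the hypotheses of Lemma~\ref{L1}. Apply that lemma with $\e_q:=q^{-1}\min_{[1/(q+1),m]}\omega$, and set $x_0:=(\tilde c(\alpha),0)$ for the resulting $\alpha$.

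Since all $d_q(\alpha)$ are positive, Lemma~\ref{L2}(i) shows that $\Delta_\alpha(u)>0$ for every $u\ne0$. This completes (a), and shows that the lower limit in (b) is at least $1$.

For infinitely many $q$ there is a control $u^q$ with $|1/r-q|\le1/2$ and $\Delta_\alpha(u^q)<\e_q\le\omega(\|u^q\|_1)/q$. The inequality $F^-_\alpha(u^q)<\e_q$ implies $G(u^q)\to0$, so $\|u^q\|_1\to0$ by (\ref{EG}). This proves (b).

\emph{Step 4: instability.} We tilt the objective, as in \cite{DL}, but do so through the initial state. Let $e\in\R^n$ have coordinates $1$ at $c_1,\dots,c_m$ (the one-letter words) and $0$ elsewhere. For $\Pi^0$, the derivative of $\varphi_i(t,x(t))$ with respect to the initial state in the direction $e$ equals $1$. If $\mathcal O$ is small, it lies in $[1/2,2]$, uniformly in $t$, $u$ and $c\in\mathcal B$.

By (b) there are controls $u^j$ with $r_j:=\|u^j\|_1\downarrow0$ and $J(u^j)-J(0)\le2\omega(r_j)$. Put $h_j:=8\omega(r_j)/r_j$ and $x^j:=x_0-h_je$, and let $J^j$ be the objective for $x^j$. For large $j$, (\ref{Ephi}) gives
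\[
J^j(u^j)-J^j(0)\le-h_jr_j/4,\qquad J^j(u)-J^j(0)\ge-2h_j\|u\|_1\quad(u\in\U).
\]
This proves (c).

Optimal controls for $x^j$ converge weakly to the unique minimizer $0$, hence in $L^1$, as they are non-negative. They solve the optimality system for $x_0$ with a residual of norm $|x^j-x_0|$, and their $d^*$-distance from $0$ is at least $r_j/(8m)$. For $\omega(r)=e^{-1/r}$ this excludes HSMs-R.
\end{proof}

\section{Proof of Theorem \ref{T2}}

Under Assumption~\ref{A2}, the set $Z=\{t_1<\dots<t_N\}$ is finite, and $\hat u$ equals a vertex of $U$ on each component of its complement. If $Z$ is empty, both claims follow at once from (\ref{ELip}) and Gr\"onwall's inequality. So let $N\ge1$.

The \emph{pattern} of $\hat u$ records $N$, these vertices, the index $i_j$ of the component vanishing at $t_j$, and whether $t_1=0$ and whether $t_N=1$. There are countably many patterns, so we may fix one. The vector $\vartheta$ formed by $x_0$ and the interior points $t_j$ ranges over an open set $\Theta$ of dimension at most $n+N$. Each $\vartheta\in\Theta$ determines a piecewise constant control, again denoted by $\hat u$.

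A \emph{side} is a one-sided neighbourhood in $[0,1]$ of some $t_j$. Number the sides by $k=1,\dots,K$. Let $\V_\delta$ be the set of measurable $v:[0,\delta]\to[0,1]^K$, extended by zero. For small $\delta\le1$, define $u^v\in\U$ by
\[
|u^v_{i_j}-\hat u_{i_j}|(t_j\pm t)=v_k(t)\quad\text{on the $k$-th side},
\]
leaving $\hat u$ unchanged otherwise.

Put $L:=16n+34$. For $e=(e_1,\dots,e_d)$ with $d\le L$ and integers $0\le e_i\le L$, let
\[
\Xi_e(f):=\int_{\tau_1<\dots<\tau_d}\prod_{i=1}^d\tau_i^{e_i}f(\tau_i)\dd\tau,\qquad \Xi_\emptyset:=1 .
\]
Let $\Q$ be the finite-dimensional space of formal linear combinations of the non-constant products $\Xi_{e^1}(v_1)\cdots\Xi_{e^K}(v_K)$. The linear part of $P\in\Q$ has the form $\sum_k\int\beta_k(t)v_k(t)\dd t$ with polynomials $\beta_k$. Let $\Q_+$ be the open set of those $P$ for which, for each $k$, $\dot\beta_k(0)>0$ or $\ddot\beta_k(0)>0$.

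We also use the following elements of $\Q$:
\[
R(v):=\sum_k\int t^Lv_k\dd t,\qquad M_d(v):=\sum_k\int t^{2d+\iota_k}v_k\dd t\quad(d=1,\dots,n+1).
\]
Here $\iota_k=1$ if $\hat u$ jumps at the base point of the $k$-th side, and $\iota_k=0$ otherwise. Since $\int t^if\ge(\int f)^{i+1}/(i+1)$ for $0\le f\le1$, on $\V_\delta$ we have
\begin{equation}\label{EM}
\begin{gathered}
M_{d+1}\le\delta^2M_d,\qquad R\le\delta M_{n+1},\\
\|v\|_1^{2n+4}\le CM_{n+1}(v),\qquad \|v\|_1^{L+1}\le CR(v).
\end{gathered}
\end{equation}

Below, \emph{definable} means globally subanalytic \cite{DM}. Such sets are stable under first order definitions. The domain of a definable function splits into finitely many $C^1$ cells, on each of which the function is $C^1$. We shall also use the \L ojasiewicz inequality \cite{Kur}: if $\phi$ is definable and $C^1$ on a bounded open set, then $|\phi|\le C|\nabla\phi|$ wherever $|\phi|$ is sufficiently small.

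\begin{lemma}\label{L3}
For each $P^0\in\Q_+$, the function $V(P,\delta):=\min_{v\in\V_\delta}P(v)$ is definable on $\mathcal N\times(0,\delta_0]$, for some ball $\mathcal N$ about $P^0$ and some $\delta_0>0$.
\end{lemma}

\begin{proof}{}
Let $v$ be a minimizer. Fix $k$ and freeze the other components. Then $v_k$ minimizes $\langle c,\xi(\delta)\rangle$, where $\xi(t)$ is the vector of the integrals $\Xi_e(v_k1_{[0,t]})$, $e\ne\emptyset$. The vector $c$ is close to the coefficient vector $c^0$ of $P^0(0,\dots,v_k,\dots,0)$. Moreover, $\dot\xi=v_kg(t,\xi)$ with a polynomial $g$.

Let $h(t,\xi,p):=\langle p,g(t,\xi)\rangle$, let $\vec h$ be its Hamiltonian vector field, and let $X:=\partial_t+\vec h$. By the Pontryagin principle, $\zeta=(t,\xi,p)$ solves
\[
\dot\zeta=X-(1-v_k)\vec h,\qquad p(\delta)=c,
\]
with $v_k=0$ where $h>0$ and $v_k=1$ where $h<0$. For small $\mathcal N$ and $\delta_0$, the curve $\zeta$ stays in a prescribed small closed ball $\mathcal B$ about $\zeta^0=(0,0,c^0)$. Along it,
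\begin{equation}\label{Eh}
\dot h=h_t,\qquad \ddot h=(1-v_k)A_0+v_kA_1,\qquad\text{where }A_0:=h_{tt},\quad A_1:=Xh_t .
\end{equation}
For the linear part of $P^0$ we have $h_t(\zeta^0)=\dot\beta_k(0)$ and $A_0(\zeta^0)=\ddot\beta_k(0)$.

If $h_t(\zeta^0)>0$, or if $A_0(\zeta^0)$ and $A_1(\zeta^0)$ are both positive, then $h$ has at most two zeros along $\zeta$. In the remaining case we may assume that $A_0>0$ and $A_0>A_1$ on $\mathcal B$. Then $h$ is convex wherever it is positive, so $S:=\{t:h\le0\}$ is an interval, and $v_k=0$ outside it. At almost every zero of $h$ we have $\ddot h=0$, that is,
\begin{equation}\label{Esing}
1-v_k=-A_1/(A_0-A_1).
\end{equation}
Hence $|1-v_k|\le C|A_1|$ a.e. on $S$.

We now use an argument of Sussmann \cite{Sus}. Put $\phi_j:=X^jA_1$. By Hilbert's basis theorem, some $\phi_\ell$ with $\ell\ge1$ lies in the polynomial ideal generated by $\phi_0,\dots,\phi_{\ell-1}$. On $S$, the vector $\phi=(\phi_0,\dots,\phi_{\ell-1})$ therefore solves $\dot\phi=\Lambda(t)\phi$. The matrix $\Lambda$ is uniformly bounded, has ones on the superdiagonal, and has zeros above it.

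For a lower triangular matrix $T$, let $\Lambda'(T)$ have the entries $T_{jj}/T_{j+1,j+1}$ on the superdiagonal and zeros elsewhere. The equation $\dot T=\Lambda'(T)T-T\Lambda$ preserves lower triangularity. If $\delta_0$ is small, it has a solution on $S$ close to the identity. Then $\psi=T\phi$ solves $\dot\psi=\Lambda'\psi$. By Rolle's theorem, $A_1=\psi_0/T_{00}$ either vanishes on $S$ or has fewer than $\ell$ zeros there.

On a subinterval of $S$ where $A_1\ge0$, (\ref{Esing}) forces $v_k=1$ a.e. On a subinterval where $A_1<0$, the function $h\le0$ is concave, so its zeros form an interval. Thus in all cases $\zeta$ consists of at most $3\ell+2$ arcs of the analytic vector fields given by the feedbacks $0$, $1$ and $A_0/(A_0-A_1)$. The last feedback is used only in the case $A_0>A_1$.

Consider all such concatenations of duration $\delta$ that start with $t=0$, $\xi=0$, stay in $\mathcal B$, and have control values in $[0,1]$. Their end points $\xi(\delta)$ form a definable family in $\delta$. These points are attained by admissible controls, and they include the end points of all minimizers. So $V$ is the minimum of a polynomial over the product of $K$ definable families.
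\end{proof}

For $P\in\Q$ define
\[
\gamma(P):=\lim_{\delta\to0}\ \inf_{v\in\V_\delta\setminus\{0\}}\frac{P(v)}{M_{n+1}(v)},\qquad \Gamma:=\{P\in\Q_+:\gamma(P)=0\}.
\]
Write $\Q=\Q'\oplus\mathcal M$, where $\mathcal M$ is spanned by $M_1,\dots,M_{n+1}$.

\begin{lemma}\label{L4}
The set $\Gamma$ is $\sigma$-compact, and it is covered by the graphs of countably many Lipschitz maps $\Q'\to\mathcal M$.
\end{lemma}

\begin{proof}{}
We have $\gamma(P)=0$ if and only if the following holds for all small $\kappa>0$: $V(P+\kappa M_{n+1},\delta)\ge0$ for some $\delta$, and $V(P-\kappa M_{n+1},\delta)<0$ for all $\delta$. By Lemma~\ref{L3}, $\Gamma$ is a countable union of definable sets.

Suppose that $P,\tilde P\in\Gamma$ and $\tilde P-P=\sum_dc_dM_d\ne0$. We may assume that the first non-zero coefficient is positive. By (\ref{EM}), $\tilde P-P\ge cM_{n+1}$ on $\V_\delta$ for small $\delta$. This contradicts $\gamma(\tilde P)=\gamma(P)=0$. So $\Gamma$ is a graph over a subset of $\Q'$. Cell decomposition splits it into countably many compact Lipschitz graphs, and each of them extends to $\Q'$.
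\end{proof}

The next lemma passes from growth to sub-regularity. It rests on convexity with respect to quantile functions, which is the displacement convexity of \cite{McC}. We write $P'(v)\in L^\infty$ for the gradient of $P$. Clearly
\begin{equation}\label{EP2}
|P(v')-P(v)-\langle P'(v),v'-v\rangle|\le C\|v'-v\|_1^2 .
\end{equation}

\begin{lemma}\label{L5}
Let $P\in\Q_+$ satisfy $P(v)\ge c\|v\|_1^{2n+4}$ on $\V_{\delta_1}$. There are $\delta\in(0,\delta_1]$, $\e_1>0$ and $C$ with the following property. If $v\in\V_\delta$, $\|v\|_1\le\e_1$, $\e\ge0$ and
\begin{equation}\label{Egap}
\langle P'(v),v'-v\rangle\ge-\e\quad\text{for all }v'\in\V_\delta,
\end{equation}
then $\|v\|_1^{2n+4}\le C\sqrt\e$.
\end{lemma}

\begin{proof}{}
Let $\sigma_k$ be the components of $P'(v)$. Let $r_k$ and $\tau_k$ be the mass and the quantile function of $v_k$. In Steps 1 and 2 the constants do not depend on the small number $\delta$.

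In the notation of the proof of Lemma~\ref{L3}, $\sigma_k(t)=h(\zeta(t))$; this and (\ref{Eh}) do not require minimality. Hence $|\dot\sigma_k-\dot\beta_k(0)|\le C\delta$ and $|\ddot\sigma_k|\le C$. In the variable $\lambda$, the equation for $\xi$ reads $\mathrm d\xi/\mathrm d\lambda=g(\tau_k(\lambda),\xi)$. So for fixed masses the gradient of $P$ with respect to $\tau_k$ is $\dot\sigma_k\circ\tau_k$.

\emph{Step 1: equal masses.} Let $\tilde v\in\V_\delta$ have the same masses as $v$, and quantile functions $\tau_k+\chi_k$. Each $\Xi_e$ is an integral over a cube with a symmetric Lipschitz kernel. Substituting quantile functions in these integrals gives
\begin{equation}\label{EW}
\|P'(\tilde v)-P'(v)\|_\infty\le C\|\chi\|_1\le C\|\chi\|_2 .
\end{equation}
In terms of quantile functions, $P$ equals $\sum_k\int_0^{r_k}\beta_k(\tau_k)\dd\lambda$ plus at least double integrals of polynomials over fixed products of simplices. The second derivatives of the latter are bounded by $C\delta\|\chi\|_2^2$. Thus
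\[
P(\tilde v)-P(v)\ge\sum_k\Big[\int_0^{r_k}\dot\sigma_k(\tau_k)\chi_k\dd\lambda+\big(\tfrac12\ddot\beta_k(0)-C\delta\big)\|\chi_k\|_2^2\Big].
\]

If $\ddot\beta_k(0)>0$, apply (\ref{Egap}) to the control obtained from $v$ by replacing $\tau_k$ with $\tau_k+\kappa\chi_k$, where $0<\kappa\le1$. This gives
\[
\int\dot\sigma_k(\tau_k)\chi_k\dd\lambda\ge-\e/\kappa-C\kappa\|\chi_k\|_2^2 ,
\]
and we fix $\kappa$ so that $C\kappa\le\ddot\beta_k(0)/4$.

Otherwise $\dot\beta_k(0)>0$, so $\dot\sigma_k\ge c$. Replacing $\tau_k(\lambda)$ with $\lambda$ in (\ref{Egap}) gives $\int(\tau_k-\lambda)\dd\lambda\le C\e$. Since $\chi_k\ge-(\tau_k-\lambda)$ and $|\chi_k|\le\delta$,
\[
\int\dot\sigma_k(\tau_k)\chi_k\dd\lambda\ge c\|\chi_k\|_1-C\e\ge(c/\delta)\|\chi_k\|_2^2-C\e .
\]
For small $\delta$, the two cases together yield
\begin{equation}\label{Econv}
P(\tilde v)-P(v)\ge c\|\chi\|_2^2-C\e .
\end{equation}

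\emph{Step 2: arbitrary masses.} Let $v'\in\V_\delta$ have mass vector $r'$. Choose $\tilde v$ pointwise between $v$ and $v'$, with mass vector $r$ and with $\|v_k'-\tilde v_k\|_1=|r_k'-r_k|$. For instance, if $r_k'>r_k$, subtract from $v_k'$ a suitable multiple of $(v_k'-v_k)_+$. Then $v+v'-\tilde v\in\V_\delta$, so $\langle P'(v),v'-\tilde v\rangle\ge-\e$. By (\ref{EP2}) and (\ref{EW}),
\[
P(v')-P(\tilde v)\ge-\e-C\|\chi\|_2|r'-r|-C|r'-r|^2 .
\]
Adding (\ref{Econv}), we obtain a constant $C_0>0$ such that
\begin{equation}\label{Eprox}
P(v')\ge P(v)-C\e-C_0|r'-r|^2\quad\text{for all }v'\in\V_\delta .
\end{equation}

\emph{Step 3.} For $\varrho\in\R^K$ define
\[
\phi(\varrho):=\min_{v'\in\V_\delta}\big\{P(v')+2C_0|r'-\varrho|^2\big\}.
\]
The functional $P(v')+2C_0|r'|^2$ belongs to $\Q_+$, because $(r_k')^2=2\Xi_{(0,0)}(v_k')$. By Lemma~\ref{L3}, we can now fix $\delta$ so small that $\phi$ is definable near $0$. The function $\phi$ is continuous, and near $0$ it satisfies $c|\varrho|^{2n+4}\le\phi(\varrho)\le2C_0|\varrho|^2$.

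On a dense open definable set, $\phi$ is $C^1$. There $\nabla\phi(\varrho)=4C_0(\varrho-r')$, where $r'$ is the mass vector of any minimizer. Apply the \L ojasiewicz inequality on this set and let $\varrho\to r$. If $\e_1$ is small, weak compactness yields a minimizer $v'$ for $\varrho=r$ with $\phi(r)\le C|r'-r|$. Its minimality gives $P(v')+2C_0|r'-r|^2\le P(v)$. By (\ref{Eprox}), $|r'-r|^2\le C\e$. Hence $|r|^{2n+4}\le C\phi(r)\le C\sqrt\e$.
\end{proof}

\begin{proof}{ of Theorem \ref{T2}}
\emph{Step 1: the polynomial model.} Append the running cost to the state, and let $S_{t,t'}$ be the flow of $\hat u$ from time $t'$ to time $t$. For any smooth function $\psi$ and the trajectory $x$ of $u$,
\[
\psi(x(t))=\psi(\hat x(t))+\int_0^t\big\langle\nabla(\psi\circ S_{t,t'})(x(t')),\,B(t',x(t'))(u-\hat u)(t')\big\rangle\dd t' .
\]
Iteration gives the Volterra expansion of $J(u^v)-J(\hat u)$ up to order $L$, with remainder $O(\|v\|_1^{L+1})$. The map $S_{t,t'}$ is a composition of flows with constant controls. So the kernels are smooth in $\vartheta$ and in the ordered times, once each time is assigned to a side.

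Replace the kernels by their Taylor polynomials of degree $L$ at the base points. By (\ref{EM}), we obtain $P=P(\vartheta,\rho)\in\Q$, smooth in $\vartheta$, such that for small $\delta$
\begin{equation}\label{Emodel}
|J(u^v)-J(\hat u)-P(v)|\le C_1R(v)\qquad(v\in\V_\delta).
\end{equation}
The perturbation $\rho$ adds $\int\langle\rho,u^v-\hat u\rangle$ to the cost difference. It therefore enters $P$ through a fixed linear function of the $L$-jets of $\rho$ at $t_1,\dots,t_N$. For suitable signs, the jets $\rho_{i_j}(t)=\pm(t-t_j)^{2d+\iota}$, with $\iota$ the common value of $\iota_k$ on the sides of $t_j$, contribute exactly $M_d$.

\emph{Step 2: the exceptional set.} Call $\rho$ exceptional if, for some $\vartheta\in\Theta$,
\[
P(\vartheta,\rho)\in\Gamma\qquad\text{and}\qquad\hat\sigma_{i_j}(t_j)=0,\quad j=1,\dots,N .
\]
The exceptional sequences $(\rho^k)$ form a projection of a $\sigma$-compact set, so they form a measurable set.

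Fix the coefficients $\rho^k$ with $k\ge N(L+1)$. The remaining polynomial part of $\rho$ has $n_1:=mN(L+1)$ coefficients. By Hermite interpolation, it is determined by its $L$-jets at $t_1,\dots,t_N$, linearly in the jets and smoothly in $\vartheta$. Choose linear coordinates
\[
(\zeta^0,\zeta^1,\zeta^2)\in\R^N\times\R^{n+1}\times\R^{n_1-N-n-1}
\]
for these jets such that $\zeta_j^0$ is the value of the $i_j$-th component at $t_j$, and
\[
P=\tilde P(\vartheta,\zeta^0,\zeta^2)+\sum_d\zeta^1_dM_d
\]
with $\tilde P$ smooth.

The perturbation changes $\hat\sigma$ by adding $\rho$. So the equations $\hat\sigma_{i_j}(t_j)=0$ make $\zeta^0$ a smooth function of $\vartheta$. By Lemma~\ref{L4}, the condition $P\in\Gamma$ then makes $\zeta^1$ one of countably many locally Lipschitz functions of $(\vartheta,\zeta^2)$. The dimension of $(\vartheta,\zeta^2)$ is at most $(n+N)+(n_1-N-n-1)=n_1-1$. Hence the exceptional polynomial parts have Lebesgue measure zero in $\R^{n_1}$. By Fubini's theorem, almost no $\rho$ is exceptional.

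\emph{Step 3: growth.} Let $\rho$ be non-exceptional, and let $\hat u$ be locally optimal and satisfy Assumption~\ref{A2}. The polynomial $\beta_k$ is the Taylor polynomial of $t\mapsto|\hat\sigma_{i_j}(t_j\pm t)|$ at $0+$, so $P\in\Q_+$. Local optimality, (\ref{Emodel}) and (\ref{EM}) give $\gamma(P)\ge0$. Since $P\notin\Gamma$, we have $\gamma(P)>0$. Therefore, for some $\delta_1>0$,
\begin{equation}\label{Egv}
J(u^v)-J(\hat u)\ge cM_{n+1}(v)\ge c\|v\|_1^{2n+4}\qquad(v\in\V_{\delta_1}).
\end{equation}

Given $u\in\U$, choose $v\in\V_{\delta_1}$ so that $u^v_{i_j}=u_{i_j}$ on the sides of $t_j$ for every $j$. Wherever $u_i\ne u_i^v$, we have $u_i^v=\hat u_i$ and $|\hat\sigma_i|\ge c$. By (\ref{ELip}), $J(u)-J(u^v)\ge c\|u-u^v\|_1$ if $\|u-\hat u\|_1$ is small. Together with (\ref{Egv}), this proves (\ref{Egrowth}).

\emph{Step 4: sub-regularity.} Put $P^+:=P+C_1R\in\Q_+$. By (\ref{Emodel}),
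\begin{equation}\label{Eplus}
0\le P^+(v)-\big(J(u^v)-J(\hat u)\big)\le2C_1R(v).
\end{equation}
In view of (\ref{Egv}), Lemma~\ref{L5} applies to $P^+$. Fix the resulting $\delta$.

Let $z\in\Phi(x,p,u)$, with $\e:=\|z\|$ and $\|u-\hat u\|_1$ small. Gr\"onwall's inequality gives
\begin{equation}\label{Exp}
\|x-\hat x\|_{1,1}+\|p-\hat p\|_{1,1}\le C(\e+\|u-\hat u\|_1),
\end{equation}
and $0\in\sigma[u]+\Delta+N_U(u)$ for some $\Delta$ with $\|\Delta\|_\infty\le C\e$. As in \cite[Lemma 3]{DV}, it follows that $u_i=\hat u_i$ wherever $|\hat\sigma_i|>C(\e+\|u-\hat u\|_1)$. By Assumption~\ref{A2}, $u=u^v$ with
\begin{equation}\label{Edelta}
v\in\V_{\delta'},\qquad \delta':=C(\e+\|v\|_1)^{1/2}\le\delta .
\end{equation}

The inclusion and (\ref{ELip}) also give $J(u')\ge J(u)-C\e-C\|u'-u\|_1^2$ for all $u'\in\U$. Put $\e':=\e+R(v)$. By (\ref{Eplus}),
\[
P^+(v')\ge P^+(v)-C\e'-C\|v'-v\|_1^2\qquad(v'\in\V_\delta).
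\]
Apply this to $v+\sqrt{\e'}(v'-v)$ and use (\ref{EP2}). We obtain (\ref{Egap}) for $P^+$, with $C\sqrt{\e'}$ in place of $\e$. (If $\e'=0$, then $v=0$ and nothing is needed.) Lemma~\ref{L5} and (\ref{Edelta}) now yield
\[
\|v\|_1^{8n+16}\le C\e'\le C\e+C(\e+\|v\|_1)^{8n+17},
\]
because $R(v)\le C(\delta')^L$ and $L/2=8n+17$. For small $\e$ and $\|v\|_1$, this gives $\|v\|_1\le C\e^{1/(8n+16)}$. Finally, $d^*(u,\hat u)\le\delta'\le C\e^{1/(16n+32)}$, and (\ref{Exp}) completes the proof.
\end{proof}

\section{An example}\label{SEx}

We show that the exponents in Theorem~\ref{T2} must depend on $n$, and that the perturbation cannot be omitted. Let $m=1$ and $n\ge2$, and consider
\[
\min_{u\in\U}\Big\{l(x(1))+\int_0^1t\,u(t)\dd t\Big\},\qquad l(x)=-\tfrac12x_1^2+x_1^n+\sum_{j=1}^{n-1}x_{j+1}x_1^j,
\]
subject to
\[
\dot x_1=u,\qquad \dot x_2=\dots=\dot x_n=0,\qquad x(0)=(0,c),\quad c\in\R^{n-1},
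\]
with $l$ cut off outside a large ball. For the control $1_{[0,r]}$ the cost is $g(r)=r^n+\sum_jc_jr^j$.

For any sufficiently close data, the implicit function theorem gives a small $c$ such that the corresponding function $g$ satisfies
\[
g'(0)=\dots=g^{(n-1)}(0)=0,\qquad g^{(n)}(0)>0 .
\]
The derivative of $\sigma[u]$ in time stays close to $1$, for every $u$. Hence $1_{[0,r]}$ is the best control of mass $r$. So $\hat u=0$ is locally optimal, its switching function has a single simple zero at $t=0$, and the growth has order exactly $n$. Moreover, $1_{[0,r]}$ solves the optimality system with a constant residual of size $|g'(r)|=O(r^{n-1})$ in the last inclusion. The exponent of HSMs-R is therefore at most $1/(n-1)$, for an open set of data.

If $x_1^n$ is replaced by $e^{-1/x_1^2}$ and $c=0$, the same controls show that HSMs-R fails at a minimizer satisfying Assumption~\ref{A2}. By Theorem~\ref{T2}, almost every perturbation of the cost removes failures of this kind, for all initial states at once. The failure in Theorem~\ref{T1} survives every small perturbation of the data.

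\begin{thebibliography}{99}

\bibitem{ADV} Angelov, G., Dom\'inguez Corella, A., Veliov, V.M.: On the accuracy of the model predictive control method. arXiv:2511.11098

\bibitem{BMN} Bressan, A., Mazzola, M., Nguyen, K.T.: Generic uniqueness and conjugate points for optimal control problems. arXiv:2501.10572

\bibitem{Bug} Bugeaud, Y.: Sets of exact approximation order by rational numbers. Math. Ann. \textbf{327}, 171--190 (2003)

\bibitem{DL} Dom\'inguez Corella, A., L\^e, T.M.: On the growth of nonconvex functionals at strict local minimizers. arXiv:2409.01833

\bibitem{DV} Dom\'inguez Corella, A., Veliov, V.M.: H\"older regularity in bang-bang type affine optimal control problems. arXiv:2511.14459

\bibitem{DW} Dom\'inguez Corella, A., Wachsmuth, G.: Stability and genericity of bang-bang controls in affine problems. arXiv:2307.05418

\bibitem{DM} van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. \textbf{84}, 497--540 (1996)

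\bibitem{Fel} Felgenhauer, U.: On stability of bang-bang type controls. SIAM J. Control Optim. \textbf{41}, 1843--1867 (2003)

\bibitem{Fli} Fliess, M.: Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives. Bull. Soc. Math. France \textbf{109}, 3--40 (1981)

\bibitem{HSY} Hunt, B.R., Sauer, T., Yorke, J.A.: Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. Bull. Amer. Math. Soc. \textbf{27}, 217--238 (1992)

\bibitem{Jar} Jarn\'ik, V.: \"Uber die simultanen diophantischen Approximationen. Math. Z. \textbf{33}, 505--543 (1931)

\bibitem{Kup} Kupka, I.: The ubiquity of Fuller's phenomenon. In: Nonlinear Controllability and Optimal Control, pp. 313--350. Dekker, New York (1990)

\bibitem{Kur} Kurdyka, K.: On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier \textbf{48}, 769--783 (1998)

\bibitem{McC} McCann, R.J.: A convexity principle for interacting gases. Adv. Math. \textbf{128}, 153--179 (1997)

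\bibitem{OV} Osmolovskii, N.P., Veliov, V.M.: Metric sub-regularity in optimal control of affine problems with free end state. ESAIM Control Optim. Calc. Var. \textbf{26}, 47 (2020)

\bibitem{QV} Quincampoix, M., Veliov, V.M.: Metric regularity and stability of optimal control problems for linear systems. SIAM J. Control Optim. \textbf{51}, 4118--4137 (2013)

\bibitem{Sus} Sussmann, H.J.: A bang-bang theorem with bounds on the number of switchings. SIAM J. Control Optim. \textbf{17}, 629--651 (1979)

\bibitem{Tou} Tougeron, J.-C.: Id\'eaux de fonctions diff\'erentiables. Springer, Berlin (1972)

\bibitem{ZLH} Zelikin, M.I., Lokutsievskiy, L.V., Hildebrand, R.: Typicalness of chaotic fractal behaviour of integral vortexes in Hamiltonian systems with discontinuous right hand side. arXiv:1506.02320

\end{thebibliography}
\end{document}
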